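# Common Learning of a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents observe public and private signals about a hidden state that switches, rarely, between two values. Each agent can follow the state on her own. Does its current value become approximate common knowledge? The answer depends on a comparison between the *strongest* realization of the public signal and the *average* strength of a private signal. If private evidence is the stronger for at least two agents, then the state is eventually not approximate common knowledge at any history, however persistent it is. If private evidence is the weaker for all but at most one agent, then it is approximate common knowledge nearly all the time. Both results allow arbitrary full-support correlation among private signals. Under conditional independence the criterion is necessary and sufficient, and common learning, when it occurs, is to first order as fast as individual learning.

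**Keywords:** Common learning, common belief, hidden Markov process, public signals, change detection.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

The circumstances on which people wish to coordinate seldom stay fixed. Suppose a joint venture is profitable only in a boom, and booms and slumps alternate at long intervals. Each partner will notice a boom soon after it begins. If investing alone is very costly, this is not enough: the boom must be approximate common knowledge before it ends.

For a parameter that never changes, Cripps, Ely, Mailath, and Samuelson (2008) prove that individual learning from finite, independent and identically distributed signals implies common learning. Cripps, Ely, Mailath, and Samuelson (2011) let a hidden Markov process drive the signals. They give a "noisy clock" example in which common learning fails. They also show that it succeeds if there are *resets*, public signals that reveal the hidden state. In that paper the hidden state is an obstacle to learning a fixed parameter. We ask whether the hidden state itself can be commonly learned, and how strong a public signal must be to do the work of a reset.

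Let the states be $a$ and $b$. Call an agent *stubborn* if private signals typical of $a$ outweigh every public signal, even one that is repeated in every period. This is a finite list of inequalities between relative entropies and public log-likelihood ratios.

Section 3 shows that two stubborn agents prevent common learning of $b$. There is a confidence level $q<1$ such that, for every small switching rate and every late enough date, $b$ is common $q$-belief at no history. In the absence of public signals every agent is stubborn. The 2008 theorem therefore does not survive the slightest impermanence of the parameter.

Section 4 proves the converse for conditionally independent private signals. With at most one stubborn agent, a switch to $b$ is commonly learned as soon, to first order, as the slowest agent detects it. Section 5 treats correlated private signals and shows that the threshold does not move. This is the hardest part of the analysis. The one case we do not settle is that of correlated signals exactly at the threshold.

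The infection behind the negative result descends from Rubinstein (1989), Halpern and Moses (1990), and the noisy clock. Steiner and Stewart (2011), Morris (2014), and Gonczarowski and Moses (2024) study other consequences of uncertain timing. Frick, Iijima, and Ishii (2023) show that individual and common learning have the same speed under identically distributed signals. Cripps (2024) allows partial identification, and Rospuskova, Tamuz, and Zhang (2026) consider networks. In these last three papers the state is fixed. Comparisons of public and private precision are familiar from global games (Hellwig, 2002), though the comparison here is of a different kind, since the frequency of the decisive public signal plays no role.

Our proofs borrow the characterization of common belief of Monderer and Samet (1989), a correlation inequality of Witsenhausen (1975), and the odds recursion of Shiryaev (1963). The contraction of signal frequencies in Section 5 is due to Cripps, Ely, Mailath, and Samuelson (2008), and its relative-entropy form to Frick, Iijima, and Ishii (2023).

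## 2 Common Tracking

### 2.1 The Model

There are $n\ge 2$ agents. The hidden state in period $s=1,2,\ldots$ is $x_s\in\{a,b\}$. It starts from the uniform distribution and switches with probability $\varepsilon\in(0,\frac12)$ in each period. We write
$$\vartheta:=\varepsilon/(1-\varepsilon),\qquad \Lambda:=\log(1/\vartheta).$$

Given the states, signals are independent across periods and take finitely many values. In state $\xi$, a public signal $y$ is drawn with probability $\pi^\xi(y)$, and then a profile $z=(z_1,\ldots,z_n)$ with probability $\psi^\xi(z\mid y)$. Agent $\ell$ observes $(y,z_\ell)$. Her marginal is $\psi^\xi_\ell(\cdot\mid y)$, and $\phi^\xi_\ell(y,z_\ell):=\pi^\xi(y)\psi^\xi_\ell(z_\ell\mid y)$. The public signal may be constant. Two assumptions are maintained throughout.

**Assumption 1 (Full Support)** *All the probabilities $\pi^\xi(y)$ and $\psi^\xi(z\mid y)$ are positive.*

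**Assumption 2 (Informative Private Signals)** *For each $\ell$ there is a $y$ with $\psi^a_\ell(\cdot\mid y)\ne\psi^b_\ell(\cdot\mid y)$.*

The signal distributions stay fixed as $\varepsilon\to0$, and constants implicit in $O(\cdot)$ depend only on them. Let $\lambda_\ell:=\log(\phi^a_\ell/\phi^b_\ell)$. Fix $K$ with $|\lambda_\ell|\le K$ and $\kappa\in(0,1)$ with $\psi^\xi(z\mid y)\ge\kappa$ everywhere. With $H$ denoting relative entropy, set
$$I:=\min_\ell H(\phi^b_\ell\|\phi^a_\ell)>0.$$

At date $t$, a *path* is a sequence $x=(x_1,\ldots,x_t)$, and a *history* $h$ of agent $\ell$ lists her public and private signals through period $t$. For a set $J$ of periods, her evidence in favor of $a$ is
$$S(J):=\sum_{s\in J}\lambda_\ell(y_s,z_{\ell s}).$$
For intervals we write $S(r,j]$ and $S[j,r]$. Bayes' rule gives
$$P(x\mid h)\ \propto\ \vartheta^{\#\{\text{switches of }x\}}\,e^{S(\{s:\,x_s=a\})}.\tag{1}$$

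### 2.2 Common Belief in the Current State

Let $B^q_t(F)$ be the event that, at date $t$, every agent gives $F$ probability at least $q$. The event $F$ is *$q$-evident* if $F\subset B^q_t(F)$. State $b$ is *common $q$-belief* on the event
$$C^q_t:=\bigcap_{k\ge1}[B^q_t]^k(\{x_t=b\}).$$
By Monderer and Samet (1989), $C^q_t$ is the largest $q$-evident event contained in $B^q_t(\{x_t=b\})$.

**Definition 1** *The agents* commonly track $b$ *if, for every $q<1$,*
$$\lim_{\varepsilon\to0}\ \liminf_{t\to\infty}P(C^q_t\mid x_t=b)=1.$$
*They* commonly learn $b$ within $T=T(\varepsilon)$ periods *if, for every $q<1$, $P(C^q_t\mid x)\to1$ as $\varepsilon\to0$, uniformly over dates $t\ge T$ and paths $x$ whose last $T$ terms equal $b$.*

Given $x_t=b$, the last $T$ states equal $b$ with probability $(1-\varepsilon)^{T-1}$. The second property thus implies the first whenever $\varepsilon T\to0$. Results for state $a$ follow by exchanging labels.

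### 2.3 The Criterion

Suppose the public signal is $y$ and agent $\ell$'s private signal is drawn as in state $a$. Her expected evidence in favor of $a$ is
$$g_\ell(y):=\sum_{z_\ell}\psi^a_\ell(z_\ell\mid y)\lambda_\ell(y,z_\ell)=H\big(\psi^a_\ell(\cdot\mid y)\,\|\,\psi^b_\ell(\cdot\mid y)\big)-\log\frac{\pi^b(y)}{\pi^a(y)}.$$
She is *stubborn* if $\min_y g_\ell(y)>0$. Let $\Gamma$ be the second largest of the $n$ numbers $\min_y g_\ell(y)$, counting ties. Thus $\Gamma>0$ exactly when at least two agents are stubborn.

**Proposition 1** *The agents commonly track $b$ if $\Gamma<0$, and do not if $\Gamma>0$. If private signals are independent given the state and the public signal, the agents commonly track $b$ if and only if $\Gamma\le0$.*

This follows from the stronger Propositions 2–4 below. We first note four implications.

*Better private information can hurt.* Let all signals be binary, symmetric, and independent given the state, with public accuracy $p_0\ge\frac12$ and private accuracy $p>\frac12$. There is common tracking if and only if
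$$\log\frac{p_0}{1-p_0}\ \ge\ (2p-1)\log\frac{p}{1-p}.$$
With $p_0=0.6$, it holds at $p=0.7$ and fails at $p=0.75$.

*Resets need be neither conclusive nor frequent.* A public signal revealing $b$ is the limiting case $g_\ell(y)=-\infty$. A finite likelihood ratio does equally well, however small the probability of the signal.

*Discarding information can help.* Take any conditionally independent signal structure. In each period, with an arbitrarily small fixed probability, replace all signals by independent noise and announce this publicly. The announcement has $g_\ell=0$ for every agent, so these blackouts produce common tracking.

*The failure depends on long memory.* Two agents who recall only the last $t_0$ periods are, by stationarity, always in the situation of date $t_0$. At $\varepsilon=0$ they commonly learn the state (Cripps, Ely, Mailath, and Samuelson, 2008, Proposition 3). Posteriors at date $t_0$ are continuous in $\varepsilon$. Hence for each $q<1$ there is a finite memory with which, for all small $\varepsilon$, the current state is common $q$-belief with probability at least $q$.

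## 3 Two Stubborn Agents: No Common Learning

### 3.1 The Result

**Proposition 2** *Suppose $\Gamma>0$. There are $\bar q<1$ and $\bar\varepsilon,\alpha,c>0$ such that, for all $q\in[\bar q,1)$ and $\varepsilon<\bar\varepsilon$:*

1. *At every date $t$, $P(C^q_t\mid x)\le c(1-q)^\alpha$ for every path $x$ containing at least $c\Lambda$ consecutive $a$'s.*
2. *At every date $t\ge\varepsilon^{-c}$, the event $C^q_t$ is empty.*

By part 1, a single spell of $a$ does the damage, however long ago it ended. The agents disagree slightly about the dates of the spell, and higher-order beliefs carry it forward to the present. By part 2, they eventually cannot escape by having seen no such spell, because each is nearly sure that one has passed unnoticed.

### 3.2 Proof of Proposition 2: Windows

Let agents 1 and 2 be stubborn. Fix $t$ and the public history; all probabilities in this section are conditional on the latter.

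The function $\alpha\mapsto\sum_{z_\ell}\psi^a_\ell(z_\ell\mid y)e^{-\alpha\lambda_\ell(y,z_\ell)}$ equals one at zero and has derivative $-g_\ell(y)<0$ there. We can therefore fix $\alpha,\gamma\in(0,1)$ such that its value at $\alpha$ is at most $\gamma$, for all $y$ and $\ell=1,2$.

A *window* is an interval $J\subset[1,t]$ of
$$L_0:=\lceil 2\alpha\Lambda/\log(1/\gamma)\rceil$$
periods. We may assume $t\ge L_0$. Let $E_J$ be the event that the state is $a$ throughout $J$. We use $u$ for an agent's private signals outside $J$. Given $E_J$ and $u$, her private signals in $J$ are independent, with distributions $\psi^a_\ell(\cdot\mid y_s)$.

The first lemma says that a stubborn agent takes a window of $a$'s seriously, whatever she sees elsewhere.

**Lemma 1** *Let $c_0:=1+2(1-\gamma)^{-2}$. For small $\varepsilon$, every window $J$, every $\ell\in\{1,2\}$, and every $u$,*
$$\mathbb E\big[P(E_J\mid h)^{-\alpha}\ \big|\ E_J,u\big]\le c_0 .$$

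**Proof.** Every path arises from a unique path in $E_J$ by changing the state to $b$ on a set $J'\subset J$. If $J'=J$, this removes at most two switches. Otherwise, a maximal interval of $J'$ that contains an endpoint of $J$ adds one switch and removes at most one. Each of the remaining $i(J')$ maximal intervals adds two. By (1),
$$\frac1{P(E_J\mid h)}\le\vartheta^{-2}e^{-S(J)}+\sum_{J'\subsetneq J}\vartheta^{2i(J')}e^{-S(J')}.$$
Since $v\mapsto v^\alpha$ is subadditive, the expectation in the lemma is at most
$$\vartheta^{-2\alpha}\gamma^{L_0}+\sum_{J'\subsetneq J}\vartheta^{2\alpha i(J')}\gamma^{|J'|}\ \le\ 1+\frac1{(1-\gamma)^2}\sum_{i\ge0}\Big(\frac{L_0\vartheta^{2\alpha}}{1-\gamma}\Big)^i .$$
Here we have summed over the lengths of the two end intervals and over the positions and lengths of the interior ones. The result follows from $L_0\vartheta^{2\alpha}\to0$. ∎

We also need to know that the two agents' signals in a window are not too closely tied. The maximal correlation of two random variables is the largest correlation between a function of one and a function of the other. It is less than one for a finite pair with full support. For a sequence of independent pairs, the maximal correlation of the two sequences equals the largest of the individual values (Witsenhausen, 1975).

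Hence there is a $\rho\in[0,1)$, depending only on $\psi^a$, with the following property. If $F_\ell$ is an event determined by agent $\ell$'s signals in $J$ and $p_\ell=P(F_\ell\mid E_J)$, then
$$P(F_1\cap F_2\mid E_J)\le p_1p_2+\rho\sqrt{p_1(1-p_1)p_2(1-p_2)}.\tag{2}$$
If $p_2\le p_1$, the square root is at most $p_1(1-p_2)$, and so
$$P(F_1\setminus F_2\mid E_J)\ge(1-\rho)\,p_1(1-p_1).\tag{3}$$

### 3.3 Proof of Proposition 2: Moving the Window

For $\ell=1,2$, let $A_\ell$ be the set of agent $\ell$'s histories at which she gives probability at least $q$ to each of $\{x_t=b\}$ and $C^q_t$. Then $C^q_t\subset A_1\cap A_2$. Consequently, at every history in one of these sets, its owner gives probability at least $q$ to the other set. Define
$$\mu(J):=\max_{\ell\in\{1,2\}}\max_u P(A_\ell\mid E_J,u),\qquad \delta:=\frac{2c_0(1-q)^\alpha}{1-\rho}.$$
Choose $\bar q>(1+\rho)/2$ so that $\delta\le\min\{\kappa/2,(1-\rho)/4\}$ whenever $q\ge\bar q$.

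**Lemma 2** *For every window $J$, $\mu(J)\le\delta$.*

**Proof.** We first show that
$$\mu(J)\le\tfrac12\ \Longrightarrow\ \mu(J)\le\delta.\tag{4}$$
Suppose the maximum defining $\mu=\mu(J)$ is attained by agent 1 at $u$. Whatever agent 2 has seen outside $J$, the conditional probability of $A_2$ is at most $\mu$. Applying (3) and averaging over agent 2's outside signals,
$$P(A_1\setminus A_2\mid E_J,u)\ge(1-\rho)\mu(1-\mu).$$
On the other hand, for $h\in A_1$,
$$P(A_2^c\mid E_J,h)\le\min\Big\{1,\frac{1-q}{P(E_J\mid h)}\Big\}\le\Big(\frac{1-q}{P(E_J\mid h)}\Big)^\alpha .$$
By Lemma 1, $P(A_1\setminus A_2\mid E_J,u)\le c_0(1-q)^\alpha$. Thus $\mu(1-\mu)\le\delta/2$, which gives (4).

Next let $J$ be the last window. Every $h\in A_\ell$ has $P(E_J\mid h)\le1-q$. Lemma 1 and Markov's inequality give $\mu(J)\le c_0(1-q)^\alpha\le\delta$.

Finally, let $J^+$ be the window one period later than $J$. We claim that $\mu(J^+)\ge\kappa\mu(J)$. Take $\ell$ and $u$ attaining $\mu(J)$, and redraw the agent's private signals on $J\cup J^+$ as in state $a$. With probability at least $\kappa$, the last of them agrees with $u$. The resulting history therefore lies in $A_\ell$ with probability at least $\kappa\mu(J)$. Conditioning on the first redrawn signal shows that this probability is at most $\mu(J^+)$.

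So $\mu(J^+)\le\delta$ implies $\mu(J)\le\delta/\kappa\le\frac12$, and then $\mu(J)\le\delta$ by (4). Backward induction completes the proof. ∎

For any path $x\in E_J$, Lemma 2 gives $P(C^q_t\mid x)\le P(A_1\mid x)\le\delta$. This is part 1.

For part 2, let $E:=\bigcup_JE_J$ and $\bar p:=(P(A_1)+P(A_2))/2$. Condition on a path in $E$, choose a window on which it equals $a$, and condition also on all signals outside that window. The conditional probabilities $p_1,p_2$ of $A_1,A_2$ are at most $\delta$. By (2), that of $A_1\cap A_2$ is at most $(\delta+\rho)(p_1+p_2)/2$. Averaging,
$$P(A_1\cap A_2\cap E)\le(\delta+\rho)\bar p.\tag{5}$$

Given any history and any states outside a window $J$, (1) shows that $E_J$ has probability at least $2^{-L_0}\vartheta^2e^{-KL_0}$. For small $\varepsilon$ this exceeds $\varepsilon^{c_1}$, for some constant $c_1$. Using disjoint windows, for small $\varepsilon$, all $t\ge\varepsilon^{-c_1-1}$, and *every* history $h$,
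$$P(E^c\mid h)\le(1-\varepsilon^{c_1})^{\lfloor t/L_0\rfloor}\le(1-\rho)/4.$$
Together with (5), this yields
$$q\bar p\le P(A_1\cap A_2)\le\Big(\delta+\rho+\frac{1-\rho}4\Big)\bar p\le\frac{1+\rho}2\,\bar p .$$
Hence $\bar p=0$. Every history has positive probability, so $A_1$ and $A_2$ are empty. The public history was arbitrary, and Proposition 2 is proved. ∎

## 4 Barriers: Common Learning with Independent Signals

### 4.1 The Result

In this section only, we impose:

**Assumption 3 (Conditional Independence)** *For all $\xi$, $y$, and $z$, $\psi^\xi(z\mid y)=\prod_\ell\psi^\xi_\ell(z_\ell\mid y)$.*

**Proposition 3** *Suppose Assumption 3 holds and $\Gamma\le0$. For every $d>1/I$, the agents commonly learn $b$ within $T=\lceil d\Lambda\rceil$ periods. They do not for any $0<d<1/I$.*

Label the agents so that each $\ell\ge2$ has a public signal $y^\ell$ with $g_\ell(y^\ell)\le0$. A *barrier* is a run of $y^2$'s, followed by a run of $y^3$'s, and so on. After a barrier, every agent $\ell\ge2$ believes that the switch to $b$ came before the barrier ended, even if it actually came a little later. Agent 1 may date the switch somewhat later than the others do, but no one passes her doubt on.

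### 4.2 Proof of Proposition 3: Posterior Beliefs

Fix an agent and her history. Let $R_s$ be her odds of $x_s=b$ against $x_s=a$, given her signals through period $s$. With $R_0=1$,
$$R_s=e^{-\lambda_\ell(y_s,z_{\ell s})}\,\frac{R_{s-1}+\vartheta}{1+\vartheta R_{s-1}}.\tag{6}$$
For $1\le r\le r+M<t$, let $G_M$ be the event that the state is $b$ throughout $(r+M,t]$. Set
$$U_M:=\sum_{j=r+M+1}^te^{S(r,j]}+\vartheta^{-1}e^{S(r,t]},\qquad V:=\vartheta\sum_{J}e^{S(J)},$$
where $J$ ranges over the nonempty intervals in $(r,t]$. The next lemma does not use Assumption 3.

**Lemma 3** $\displaystyle P(G_M^c\mid h)\le(e^V-1)(1+U_0)+\frac{\vartheta\,U_M}{R_r+\vartheta}.$

**Proof.** The posterior of $(x_r,\ldots,x_t)$ is proportional to the weight
$$R_r^{\mathbf 1\{x_r=b\}}\,\vartheta^{\#\{\text{switches}\}}\,e^{S(\{s>r:\,x_s=a\})}.$$
Call such a sequence *simple* if it never switches from $b$ to $a$. The two simple sequences in $G_0$ have total weight $R_r+\vartheta$. The simple sequences outside $G_M$ have total weight at most $\vartheta U_M$, and those outside $G_0$ at most $\vartheta U_0$.

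Every other sequence arises from a simple one by inserting one or more intervals of $a$'s, each preceded by a $b$. Inserting $J$ multiplies the weight by at most $\vartheta e^{S(J)}$. These sequences therefore have total weight at most $(e^V-1)(R_r+\vartheta+\vartheta U_0)$. Dividing by $R_r+\vartheta$ gives the bound. ∎

**Lemma 4** *For all $\bar R,\eta>0$ there is a finite string $w$ of public signals with the following property for small $\varepsilon$. Given any path, and any public history in which $w$ ends in period $r$, each agent $\ell\ge2$ has $R_r\ge\bar R\vartheta$ with probability at least $1-\eta$.*

**Proof.** The right side of (6) increases with $R_{s-1}$. We thus bound $R_r$ from below by starting the recursion at zero just before $w$. For fixed $w$, this lower bound divided by $\vartheta$ converges, as $\varepsilon\to0$, to $\sum_je^{-S[j,r]}$, where $j$ ranges over the periods of $w$. There are finitely many strings of private signals on $w$. It therefore suffices to make this sum exceed $2\bar R$ with probability $1-\eta$.

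Consider first a run of $\nu$ copies of $y^\ell$ ending in period $r_\ell$. We claim that agent $\ell$'s sum $\sum_je^{-S[j,r_\ell]}$ over this run tends to infinity in probability as $\nu\to\infty$, uniformly over paths. The terms $-\lambda_\ell$ are independent. Their mean is $-g_\ell(y^\ell)\ge0$ in state $a$, and is at least as large in state $b$.

If $\lambda_\ell(y^\ell,\cdot)$ is constant, every term of the sum is at least one. Otherwise the variances are bounded below by some $v>0$. Read backward from $r_\ell$, the centered partial sums form a martingale with increments bounded by $2K$, and it lies below $-S[j,r_\ell]$. Apply optional stopping at its exit from an interval $(-u',u)$, both to the martingale and to its compensated square. It reaches $u$ within $\nu$ steps with probability at least
$$1-\frac{u+2K}{u'}-\frac{(u+u'+2K)^2}{v\nu}.$$
Taking $u$, then $u'$, then $\nu$ large proves the claim.

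Now let $w$ consist of $\nu_2$ copies of $y^2$, then $\nu_3$ copies of $y^3$, and so on. The runs after agent $\ell$'s multiply her sum by at least $e^{-K(\nu_{\ell+1}+\cdots+\nu_n)}$. Choosing $\nu_n,\nu_{n-1},\ldots,\nu_2$ in this order gives the result. ∎

### 4.3 Proof of Proposition 3: The Evident Event

Fix $d>1/I$ and a small $\eta>0$. Consider any $r$ with $T-\sqrt\Lambda\le t-r\le T$. Let $Q$ be the distribution of the signals in $(r,t]$ when the state is $b$ in all these periods. Under $Q$,
$$\mathbb E\,e^{S(J)}=1,\qquad \mathbb E\,e^{S(J)/2}\le\chi^{|J|},\qquad\text{where }\chi:=\max_\ell\sum\sqrt{\phi^a_\ell\phi^b_\ell}<1.$$
Thus $\mathbb E V\le\vartheta T^2$, and the square root of the sum in $U_M$ has mean at most $\chi^{M+1}/(1-\chi)$. The remaining term $\vartheta^{-1}e^{S(r,t]}$ tends to zero in probability, by the law of large numbers and $dI>1$. We can therefore choose $M$, and then $\bar U$, so that for small $\varepsilon$,
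$$Q(U_M>\eta/2\text{ for agent 1})\le\eta^2,\tag{7}$$
$$Q(U_0>\bar U\text{ or }V>\sqrt\varepsilon\text{ for some agent})\le\eta^2\kappa^M.\tag{8}$$
Take $w$ from Lemma 4 with $\bar R=2\bar U/\eta$.

Let $r$ be the period in which the first copy of $w$ inside $(t-T,t]$ ends. Call a public history *good* if $r\le t-T+\sqrt\Lambda$ and, conditional on its signals in $(r,t]$, the events in (7) and (8) have $Q$-probabilities at most $\eta$ and $\eta\kappa^M$, respectively.

Suppose the last $T$ states are $b$. The string $w$ is fixed, so it appears in time with probability tending to one. Given $r$, the later signals have distribution $Q$. By Markov's inequality, the public history is good with probability at least $1-2\eta-o(1)$.

Fix a good public history, condition on it, and define
$$A_1:=\{h:P(G_M\mid h)\ge1-\eta\},\qquad A_\ell:=\{h:P(G_0\mid h)\ge1-\eta\}\quad(\ell\ge2).$$
For small $\varepsilon$, we have
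$$P(A_1\mid x)\ge1-2\eta\quad\text{for all }x\in G_0,\tag{9}$$
$$P(A_\ell\mid x)\ge1-2\eta\quad\text{for all }x\in G_M\text{ and }\ell\ge2.\tag{10}$$
To obtain (9), note that outside the events in (7) and (8), Lemma 3 bounds agent 1's probability of $G_M^c$ by $o(1)+\eta/2$. For (10), a path in $G_M$ differs from $b$ in at most $M$ periods of $(r,t]$. The private signals in $(r,t]$ then have density at most $\kappa^{-M}$ relative to their conditional distribution under $Q$, so the event in (8) has probability at most $\eta$. Outside that event and the exceptional event of Lemma 4, Lemma 3 bounds agent $\ell$'s probability of $G_0^c$ by $o(1)+\eta/2$.

Let $F:=\bigcap_\ell A_\ell$. By Assumption 3, the bounds (9) and (10) continue to hold conditional on any other agent's history. On $F$, agent 1 gives probability at least $1-\eta$ to $G_M$, where (10) applies to everyone else. Every other agent gives probability at least $1-\eta$ to $G_0\subset G_M$, where both bounds apply.

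Hence $F$ is $(1-2n\eta)$-evident. Because $G_M\subset\{x_t=b\}$, we have $F\subset C^q_t$ once $1-2n\eta\ge q$. Moreover, $P(F\mid x)\ge1-2n\eta$ for every $x\in G_0$. Letting $\varepsilon$ and then $\eta$ tend to zero proves the first assertion.

For the second, let $d<1/I$, consider an agent attaining $I$, and let the path equal $a$ until its last $T$ periods. While the state is $a$, (6) gives $\mathbb E R_s^{1/2}\le\chi(\mathbb E R_{s-1}^{1/2}+\vartheta^{1/2})$. So $\mathbb E R_{t-T}^{1/2}=O(\vartheta^{1/2})$ when $t$ is large. Again by (6),
$$R_t\le(R_{t-T}+T\vartheta)\max_{t-T<j\le t}e^{-S[j,t]}.$$
By the strong law of large numbers, the maximum is $e^{(dI+o(1))\Lambda}$ with probability tending to one. Thus $R_t\to0$ in probability, and even individual learning fails. ∎

## 5 Correlated Signals

### 5.1 The Result

**Proposition 4** *If $\Gamma<0$, the agents commonly learn $b$ within $T=\lceil\exp(\Lambda^{0.96})\rceil=\varepsilon^{-o(1)}$ periods.*

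We do not claim that this delay is the shortest possible.

Correlation raises a new difficulty. Suppose an agent has private signals typical of $a$, but a barrier persuades her that the state was $b$. She forecasts the others' signals using the correlation that prevails under $b$. Her forecast may be typical of neither state, and may be evidence for $a$ strong enough to overcome the barrier. Each state contracts signal frequencies toward its own distribution, but a chain of agents who keep disagreeing about the state need not converge.

We show that such disagreement cannot last. Along a chain of higher-order beliefs, each agent chooses a path that fits her signals well, and expects the next agent's signals to fit that path better still. Each disagreement then uses up part of a limited stock of log-likelihood. The stock is exhausted before doubt can travel far beyond the barrier.

### 5.2 Proof of Proposition 4: Blocks and Steps

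Label the agents so that $g_\ell(y^\ell)<0$ for $\ell\ge2$. Choose positive integers $\nu_n,\ldots,\nu_2$, in this order, with
$$\nu_\ell\,|g_\ell(y^\ell)|\ge2+K(3+\nu_{\ell+1}+\cdots+\nu_n).\tag{11}$$
Set
$$L:=\lceil\Lambda^{0.6}\rceil,\qquad m:=\lceil\Lambda^{0.35}\rceil,\qquad N:=\lceil\Lambda^{0.2}\rceil,\qquad k_0:=\lceil2+4K/I\rceil.$$

A *short block* is an interval of $L$ periods. A *long block* has between $\Lambda^{0.98}$ and $3\Lambda^{0.98}$ periods. For a date $r\le t-T/2$, we lay out three consecutive stretches inside $(t-T,t]$:

- The *approach* consists of $\lceil\Lambda^{0.5}\rceil$ short blocks.
- The *barrier* ends in period $r$. It consists of consecutive intervals $J_2,\ldots,J_n$, where $J_\ell$ has $\nu_\ell m$ short blocks.
- The *tail* is $(r,t]$. Its blocks are numbered $1,2,\ldots$. The first $\lceil\Lambda\rceil$ are short, and the rest of the tail is divided into long blocks by some fixed rule.

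Let $\hat\phi$ be the empirical distribution of $(y,z_\ell)$ in a block $\beta$ of agent $\ell$'s history $h$. Its *misfit* to state $\xi$ is
$$D^\xi_\beta(h):=\sum_y\hat\phi(y)\,H\big(\hat\phi(\cdot\mid y)\,\|\,\psi^\xi_\ell(\cdot\mid y)\big)\ \in[0,\log(1/\kappa)].$$
Call a block *typical* if the frequency of each public signal in it is within $\sigma$ of its probability under $\pi^b$. Fix $\sigma>0$ so small that, for every agent and every typical block,
$$D^b_\beta(h)\le\sigma\ \Longrightarrow\ S(\beta)\le-I|\beta|/2,\tag{12}$$
$$D^a_\beta(h)+D^b_\beta(h)\ge\sigma.\tag{13}$$
Condition (12) can be met because its hypotheses force $\hat\phi\to\phi^b_\ell$ as $\sigma\to0$. Condition (13) can be met by Assumption 2.

A public history is now called *good* if, for some such $r$, every public signal in each $J_\ell$ is $y^\ell$ and every block of the approach and the tail is typical. Fix a good public history and the earliest such $r$. All histories below share this public history.

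The *depth* $\operatorname{dep}(h)$ of a history is the number of the last tail block with $D^b_\beta(h)>\sigma$, or zero if there is none.

Let $W$ be the union of the approach, the barrier, and the first $3m$ tail blocks. Its blocks are short, and $|W|=O(\Lambda^{1.1})$. For an interval $W'\subset W$, define the cost
$$\Phi_{W'}(x,h):=\Lambda\cdot\#\{\text{switches of }x\text{ inside }W'\}-\sum_{s\in W'}\log\phi^{x_s}_\ell(y_s,z_{\ell s}).$$

**Definition 2** *A* step *is a triple $(h,x,h')$, where $h$ and $h'$ are histories of different agents and $x$ is a path, such that:*

- (S1) *$x$ equals $b$ on every tail block numbered above $\operatorname{dep}(h)+k_0$.*
- (S2) *$\Phi_W(x,h)\le\Phi_W(x',h)+\sqrt\Lambda$ for every path $x'$ that agrees with $x$ in the first and last periods of $W$.*
- (S3) *On each block $\beta$ where $x$ has a constant value $\xi$,*
$$D^\xi_\beta(h')\le(1-\kappa)D^\xi_\beta(h)+e_\beta,$$
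*where $e_\beta=\Lambda^{-0.2}$ for short blocks and $e_\beta=\kappa\sigma/2$ for long ones.*

The following two lemmas are proved in the Appendix. The first says that agents' beliefs are concentrated on steps. The second, which is deterministic, says that a sequence of steps cannot escape from the barrier.

**Lemma 5** *An agent whose history $h$ has depth at most $2m$ gives probability $1-o(1)$ to the event that $(h,x,h')$ is a step for the realized path $x$ and the realized history $h'$ of every other agent. The $o(1)$ term is uniform over $t$, good public histories, and $h$.*

**Lemma 6** *Let $\varepsilon$ be small, let $\operatorname{dep}(h^0)\le m$, and let $(h^{k-1},x^k,h^k)$, $k=1,\ldots,N'$, be steps, with $N'\le N$. Then every $h^k$ has depth at most $2m$. If $N'=N$, some $h^k$ with $k\ge1$ has depth at most $m$.*

### 5.3 Proof of Proposition 4: Common Learning

Let $\mathcal A$ be the set of histories that can be reached in finitely many steps, possibly none, from a history of depth at most $m$. Let $F$ be the event that the fixed public history occurs and every agent's history lies in $\mathcal A$.

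#### 5.3.1 The State is Common Belief on the Event

In a sequence of steps leading to $h\in\mathcal A$, consider the last history of depth at most $m$. By Lemma 6, fewer than $N$ steps follow it, and so $\operatorname{dep}(h)\le2m$.

Lemma 5 therefore applies at every $h\in\mathcal A$. Since $\mathcal A$ is closed under steps, the owner of $h$ gives probability $1-o(1)$ to $F$. By (S1), she does the same for $\{x_t=b\}$. Hence, for every $q<1$, we have $F\subset C^q_t$ when $\varepsilon$ is small.

#### 5.3.2 The Event Has High Probability

Suppose the last $T$ states are $b$. The first half of $(t-T,t]$ contains $T/O(\Lambda^{1.1})$ disjoint slots, each as long as an approach and a barrier together. A barrier has $O(\Lambda^{0.95})$ periods, and all the blocks of an approach are typical with probability tending to one. Each slot thus independently displays the required public signals with probability at least $\exp(-O(\Lambda^{0.95}))$. By the choice of $T$, some slot does so with probability tending to one.

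Given the first such slot, the later signals are still independent draws from state $b$. By Hoeffding's inequality, for some $c>0$, the probability that some tail block is not typical is
$$O\big(\Lambda e^{-cL}+Te^{-c\Lambda^{0.98}}\big)\to0.\tag{14}$$
So the public history is good with probability tending to one.

Given a good public history, the expected frequencies in each tail block have zero misfit to $b$. A bound of the form (14) then shows that all agents have depth zero, and hence $F$ occurs, with probability tending to one. None of these estimates depends on $t$ or on the earlier states. This proves Proposition 4, and with it Proposition 1. ∎

## A Appendix: Proofs

### A.1 Beliefs are Concentrated on Steps: Proof of Lemma 5

*Property (S1).* Apply Lemma 3 with $r':=r+L\operatorname{dep}(h)$ in place of $r$ and with $M=k_0L$. By (12), every block after $r'$ has $S(\beta)\le-I|\beta|/2$. An interval in $(r',t]$ consists of whole blocks and at most two partial ones, so
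$$V\le\vartheta T^2e^{6K\Lambda^{0.98}}=e^{-\Lambda+o(\Lambda)}.$$
If period $j>r'$ lies in block $\beta$, then
$$S(r',j]\le-\tfrac I2(j-r')+\big(K+\tfrac I2\big)|\beta|.$$
When $j>r'+M$, we have $j-r'\ge k_0|\beta|$. This is immediate for short blocks, while long blocks begin at least $(\Lambda-2m)L$ periods after $r'$. For such $j$, the choice of $k_0$ gives $S(r',j]\le-I(j-r')/4$.

Since $t-r'\ge T/3$, it follows that $U_M\to0$. Also $U_0\le U_M+Me^{KM}=e^{o(\Lambda)}$. The bound in Lemma 3 therefore tends to zero.

*Property (S2).* Condition on the states in the first and last periods of $W$. By (1), the posterior of the states in $W$ is proportional to $e^{-\Phi_W}$. A sequence with cost $\Phi_W$ thus has probability at most $e^{-(\Phi_W-\Phi^*)}$, where $\Phi^*$ is the minimum cost.

Some sequence with the given endpoints has at most one switch. Hence a sequence with $i$ switches satisfies
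$$\Phi_W-\Phi^*\ge\Lambda(i-1)-K|W|.\tag{15}$$
The right side is at least $\Lambda i/2$ when $i\ge i_0:=\lceil2+2K|W|/\Lambda\rceil=O(\Lambda^{0.1})$. At most $|W|^i$ sequences have $i$ switches. So (S2) fails with probability at most
$$\sum_{i\ge i_0}\big(|W|e^{-\Lambda/2}\big)^i+i_0|W|^{i_0}e^{-\sqrt\Lambda}\to0.$$

*Property (S3).* Condition on $x$ and on agent $\ell$'s history $h$. The private signals of another agent $\ell'$ are then independent across periods. In a period with state $\xi$ and public signal $y$, her signal has distribution $\Psi(\cdot\mid z_\ell)$, the conditional distribution derived from $\psi^\xi(\cdot\mid y)$.

Every entry of $\Psi$ is at least $\kappa$. We can thus write
$$\Psi(\cdot\mid z_\ell)=\kappa\,\psi^\xi_{\ell'}(\cdot\mid y)+(1-\kappa)\Psi'(\cdot\mid z_\ell),$$
where $\Psi'$ is a stochastic matrix carrying $\psi^\xi_\ell(\cdot\mid y)$ to $\psi^\xi_{\ell'}(\cdot\mid y)$. Consider a block $\beta$ with constant state $\xi$. By convexity of relative entropy and the data-processing inequality, the *expected* frequencies of agent $\ell'$ in this block have misfit at most $(1-\kappa)D^\xi_\beta(h)$.

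Changing each frequency by at most $u\le\frac12$ changes the misfit by $O(u\log(1/u))$. On the $O(\Lambda)$ short blocks take $u=\Lambda^{-1/4}$. On the long blocks, of which there are at most $T$, take $u$ to be a small constant. By Hoeffding's inequality, for some $c>0$, (S3) fails with probability
$$O\big(\Lambda e^{-2\Lambda^{0.1}}+Te^{-c\Lambda^{0.98}}\big)\to0 .\qquad∎$$

### A.2 Steps Return to the Barrier: Proof of Lemma 6

For small $\varepsilon$, we have $e_\beta\le\kappa\sigma/2$ on every block. By (S1) and (S3), a step then raises the depth by at most $k_0$. Since $k_0N\le m$, the first assertion follows.

Now let $N'=N$. By (S1), every $x^k$ equals $b$ from tail block $3m$ onward, and in particular in the last period of $W$. By (S2) and (15), every $x^k$ has $O(\Lambda^{0.1})$ switches inside $W$.

#### A.2.1 A Bound on Total Misfit

Let $W_j$ be the part of $W$ that begins with the $j$th block of the approach, so that $W_1=W$. Define
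$$p_k(j):=L\sum_\beta D^{x^k}_\beta(h^{k-1}),\qquad p'_k(j):=L\sum_\beta D^{x^k}_\beta(h^k).$$
Both sums range over the blocks of $W_j$ on which $x^k$ is constant, and the superscript denotes its value there. We omit $j$ when it is fixed. By (S3),
$$p'_k\le(1-\kappa)p_k+O(\Lambda^{0.9}).\tag{16}$$

Let
$$\Pi_k:=\Lambda\cdot\#\{\text{switches of }x^k\text{ inside }W_j\}-\sum_{s\in W_j}\log\pi^{x^k_s}(y_s).$$
This quantity involves no private signals. Both $\Pi_k$ and $p_k$ are nonnegative and $O(\Lambda^{1.1})$.

On a short block, $-\sum_{s\in\beta}\log\psi^\xi_\ell(z_{\ell s}\mid y_s)$ equals $LD^\xi_\beta(h)$ plus $L$ times the empirical conditional entropy of $z_\ell$ given $y$. The latter term does not depend on $\xi$. Let $\mathcal E_k$ be its sum over the blocks of $W_j$ for the history $h^k$. Each of the $O(\Lambda^{0.1})$ blocks containing a switch contributes an error $O(L)$. Therefore, for $1\le k<N$,
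$$\begin{aligned}\Phi_{W_j}(x^k,h^k)&=\Pi_k+p'_k+\mathcal E_k+O(\Lambda^{0.7}),\\ \Phi_{W_j}(x^{k+1},h^k)&=\Pi_{k+1}+p_{k+1}+\mathcal E_k+O(\Lambda^{0.7}).\end{aligned}\tag{17}$$

Let $f_{jk}=1$ if $x^k$ and $x^{k+1}$ differ in the first period of $W_j$, and $f_{jk}=0$ otherwise. Apply (S2) to $x^{k+1}$, comparing it with the path that follows $x^{k+1}$ through the first period of $W_j$ and follows $x^k$ afterward. The two agree at both ends of $W$, so
$$\Phi_{W_j}(x^{k+1},h^k)\le\Phi_{W_j}(x^k,h^k)+(\Lambda+K)f_{jk}+\sqrt\Lambda.$$
Substituting (16) and (17),
$$\Pi_{k+1}+p_{k+1}\le\Pi_k+p_k-\kappa p_k+\Lambda f_{jk}+O(\Lambda^{0.9}).$$
Sum over $k<N$, write $f_j:=\sum_kf_{jk}$, and use (16) once more. Since $N\Lambda^{0.9}=O(\Lambda^{1.1})$,
$$\sum_{k=1}^N\big(p_k(j)+p'_k(j)\big)=O\big(\Lambda f_j+\Lambda^{1.1}\big).\tag{18}$$

#### A.2.2 A Date at Which the Paths Seldom Disagree

Because $f_1\le N$, the left side of (18) is $O(\Lambda^{1.2})$ for $j=1$.

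Suppose $f_{jk}=1$. One possibility is that $x^k$ or $x^{k+1}$ switches inside block $j$ of the approach. This accounts for $O(N\Lambda^{0.1})$ pairs $(j,k)$. Otherwise the two paths are constant and different on that block. By (13), the block then contributes at least $\sigma L$ to $p'_k(1)+p_{k+1}(1)$. Hence
$$\sum_jf_j=O(\Lambda^{0.3})+O(\Lambda^{1.2}/L)=O(\Lambda^{0.6}).$$
The approach has at least $\Lambda^{0.5}$ blocks, so some $j$ has $f_j=O(\Lambda^{0.1})$. Fix this $j$. Then (18) improves to
$$\sum_{k=1}^N(p_k+p'_k)=O(\Lambda^{1.1}).\tag{19}$$

#### A.2.3 Few Paths Pass the Barrier

Let $W^*\subset W_j$ be the union of the barrier and the first $3m$ tail blocks, so that $|W^*|=O(\Lambda^{0.95})$. Each $x^k$ switches at most once inside $W^*$. Otherwise we could remove at least two switches without altering the states at the ends of $W^*$. This would lower the cost by at least $2\Lambda-K|W^*|>\sqrt\Lambda$, contrary to (S2).

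Thus $x^k$ equals $a$ on a possibly empty initial segment of $W^*$, and equals $b$ from then until date $t$. Call $k$ *late* if $x^k_r=a$, and *deep* if $x^k_{r+mL}=a$. Every deep index is late.

Suppose $k$ is late and $h^{k-1}$ belongs to an agent $\ell\ge2$. Let $J$ run from the first period of $J_\ell$ to the last period in which $x^k$ equals $a$. Changing $x^k$ to $b$ on $J$ does not increase the number of switches. By (S2), the history $h^{k-1}$ therefore has $S(J)\ge-\sqrt\Lambda$. The set $J\setminus J_\ell$ has at most $(3+\nu_{\ell+1}+\cdots+\nu_n)mL$ periods, so (11) gives
$$S(J_\ell)-|J_\ell|\,g_\ell(y^\ell)\ge2mL-\sqrt\Lambda\ge mL.$$
On each block $\beta\subset J_\ell$, Pinsker's inequality gives
$$|S(\beta)/L-g_\ell(y^\ell)|\le K\sqrt{2D^a_\beta(h^{k-1})}.$$
Summing over these $\nu_\ell m$ blocks and applying the Cauchy–Schwarz inequality,
$$p_k\ge\frac{mL}{2K^2\nu_\ell}.\tag{20}$$

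Now let $k\ge2$ be deep. There are three cases.

1. The history $h^{k-1}$ does not belong to agent 1. Then (20) bounds $p_k$.
2. It belongs to agent 1, and $k-1$ is late. Then $h^{k-2}$ belongs to another agent, and (20) bounds $p_{k-1}$.
3. It belongs to agent 1, and $k-1$ is not late. Then $x^{k-1}$ equals $b$ and $x^k$ equals $a$ on the first $m$ tail blocks. By (13), $p'_{k-1}+p_k\ge\sigma mL$.

In each case, $p_{k-1}+p'_{k-1}+p_k$ is at least a positive constant times $\Lambda^{0.95}$. By (19), only $O(\Lambda^{0.15})$ of the $N\ge\Lambda^{0.2}$ indices are deep.

Choose a constant $k_1\ge1$ with $(1-\kappa)^{k_1}\log(1/\kappa)\le\sigma/2$. For small $\varepsilon$, there are $k_1$ consecutive indices none of which is deep. The corresponding paths equal $b$ on every tail block numbered above $m$. If $k$ is the last of these indices, iterating (S3) shows that each such block satisfies
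$$D^b_\beta(h^k)\le(1-\kappa)^{k_1}\log(1/\kappa)+\frac{\kappa\sigma}2\sum_{i\ge0}(1-\kappa)^i\le\sigma.$$
Hence $\operatorname{dep}(h^k)\le m$. ∎
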